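# A Short Convergence Proof for the Composite SAGA Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xiao (2019) showed that their composite SAGA method finds an $\epsilon$-stationary point of a regularized nonconvex composition with $O(n+n^{2/3}/\epsilon)$ samples. We give a short proof of their theorem. All errors are measured in one mean-square norm over the whole run, in which a single triangle inequality controls the memory of the method. The proof uses no Lyapunov function, no auxiliary proximal iterate and no tuned analysis parameter. It covers the original step sizes, lowers the constant from 8 to 2, and bounds a stronger measure of stationarity. Adding geometric weights to the norm gives linear rates for the last iterate.

## 1. Introduction

This paper concerns the composite finite-sum problem

$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad \Phi(x)\triangleq f\Big(\frac1n\sum_{i=1}^n g_i(x)\Big)+r(x). \tag{1}$$

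The mappings $g_i:\mathbf R^d\to\mathbf R^p$ and the function $f:\mathbf R^p\to\mathbf R$ are smooth, and only the regularizer $r$ is required to be convex. Policy evaluation and mean-variance optimization both lead to problems of this form.

Because the average sits inside $f$, sampling it generally gives a biased gradient. The main theorem of Zhang and Xiao (2019, Theorem 1) says that their method, C-SAGA, nevertheless matches the sample complexity known for nonconvex proximal SAGA. Our aim is to prove this theorem with as little machinery as possible.

### 1.1. Related Work

SAGA is due to Defazio et al. (2014), and Reddi et al. (2016) analyzed a proximal version for nonconvex problems. Zhang and Xiao (2019) adapted that analysis to (1). Their proof passes through six lemmas and a Lyapunov function whose coefficients solve a backward recursion. We keep their splitting of the gradient error, and reprove the resulting bound as Lemma 1.

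We know of no shorter published proof for C-SAGA itself, but there are shorter arguments for related methods. The analysis of PAGE (Li et al., 2021; Li, 2021) treats $r\equiv0$ with a three-square descent inequality and a Lyapunov function with constant coefficients. Driggs et al. (2019; 2020) allow both a regularizer and a biased estimator. They compare each step with an exact proximal gradient step, and then use recursions for the squared error. A summed bound of the type in our Lemma 2 appears as condition (7) of Driggs et al. (2019). These frameworks are the simplest earlier route to the theorem that we know.

Two other simplifications change the setting. Zhang and Xiao (2021) normalize the steps, which alters the algorithm. Zhu et al. (2026) give a short high-probability analysis of unregularized SAGA, using a windowed Lyapunov function and a step size reduced by a logarithmic factor.

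Our ingredients also have precedents. Xu et al. (2019) use the subgradient and the polarization identity of our Lemma 3. They allow nonconvex $r$, and need a second descent estimate to control the step lengths. Inequality (9) below is a version, averaged over the run, of the relative error criterion of Solodov and Svaiter (1999). Passing from a recursion to an inequality between norms of sequences is the small-gain technique, used in distributed optimization by Xu et al. (2015) and, with geometric weights, by Nedić et al. (2017).

### 1.2. Contributions and Outline

Our contribution is a combination of these ideas that removes most of the usual steps.

| Task | Zhang and Xiao (2019) | Driggs et al. (2020) | This paper |
|---|---|---|---|
| Relate descent to stationarity | auxiliary proximal point, Young's inequality | auxiliary proximal point, Young's inequality | one inequality at the new iterate |
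| Control the memory | squared recursion with a tuned parameter | squared recursion with geometric decay | one triangle inequality |
| Combine the two | time-varying Lyapunov function | Lyapunov function | sum over $t$ |

Section 2 recalls the method. Section 3 states the theorem and three lemmas, and Section 4 derives linear rates. The appendices contain complete proofs, which rely on no result from the papers above.

## 2. The C-SAGA Method

Write $g=\frac1n\sum_i g_i$ and $F=f\circ g$, so that $F'(x)=g'(x)^Tf'(g(x))$. For a step size $\eta>0$, let

$$\mathbf{prox}(x)=\arg\min_y\Big\{r(y)+\frac1{2\eta}\|y-x\|^2\Big\},\qquad \mathcal G(x)=\frac1\eta\Big(x-\mathbf{prox}\big(x-\eta F'(x)\big)\Big).$$

We use two textbook facts: $\mathbf{prox}$ is nonexpansive, and $y=\mathbf{prox}(x)$ if and only if $(x-y)/\eta\in\partial r(y)$.

Set $\partial\Phi(x)=F'(x)+\partial r(x)$. Every $h\in\partial\Phi(x)$ satisfies $x=\mathbf{prox}(x-\eta F'(x)+\eta h)$, so nonexpansiveness gives

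$$\|\mathcal G(x)\|\le \operatorname{dist}(0,\partial\Phi(x)). \tag{2}$$

**Algorithm 1** (C-SAGA; Zhang and Xiao, 2019). Fix a batch size $1\le s\le n$ and set $\alpha_i^0=x^0$ for every $i$. For $t=0,\dots,T-1$:

1. Draw a fresh list $\mathcal S_t$ of $s$ independent uniform indices from $\{1,\dots,n\}$.
2. Form the estimates
$$y_t=\frac1n\sum_{i=1}^n g_i(\alpha_i^t)+\frac1s\sum_{j\in\mathcal S_t}\big(g_j(x^t)-g_j(\alpha_j^t)\big),$$
$$z_t=\frac1n\sum_{i=1}^n g_i'(\alpha_i^t)+\frac1s\sum_{j\in\mathcal S_t}\big(g_j'(x^t)-g_j'(\alpha_j^t)\big).$$
3. Set $v_t=z_t^Tf'(y_t)$ and $x^{t+1}=\mathbf{prox}(x^t-\eta v_t)$.
4. Set $\alpha_j^{t+1}=x^t$ for $j\in\mathcal S_t$, and $\alpha_j^{t+1}=\alpha_j^t$ for all other $j$.

Return $x^{t_*}$, where $t_*$ is uniform on $\{1,\dots,T\}$ and independent of the run.

Sums over $\mathcal S_t$ count repetitions. The two averages over $i$ are updated incrementally, once for each distinct sampled index. A run therefore costs $O(n+sT)$ evaluations of component mappings and Jacobians.

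## 3. Convergence Analysis: The Sublinear Rate

We work under the hypotheses of the original theorem.

**Assumption 1.**

- Every $g_i$ is differentiable and $\ell_g$-Lipschitz, with an $L_g$-Lipschitz Jacobian.
- The function $f$ is differentiable and $\ell_f$-Lipschitz, with an $L_f$-Lipschitz gradient.
- The function $r:\mathbf R^d\to\mathbf R\cup\{\infty\}$ is convex, and is proper and closed so that $\mathbf{prox}$ is defined.

Matrices carry the operator norm. The assumption in the Frobenius norm is stronger, so it is covered too. Define

$$L_F=\ell_g^2L_f+\ell_fL_g,\qquad K=3\ell_g^2L_f+\ell_fL_g,\qquad G_0=18\ell_g^4L_f^2+2\ell_f^2L_g^2 .$$

These constants satisfy $L_F\le K\le\sqrt{G_0}\le\sqrt{18}\,L_F$. Since $\|g'\|\le\ell_g$ and $\|f'\|\le\ell_f$, varying the two factors of $F'$ one at a time shows that $F'$ is $L_F$-Lipschitz. We take $L_F>0$, so that the step sizes below are defined. We also take $r(x^0)<\infty$, since otherwise the bounds are trivial.

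**Theorem 1.** *Under Assumption 1, run Algorithm 1 with*

$$0<\eta\le\frac1{5K}\min\Big\{1,\frac{s^{3/2}}n\Big\}. \tag{3}$$

*Then, for every $T\ge1$,*

$$\mathbf E\|\mathcal G(x^{t_*})\|^2\le\mathbf E\big[\operatorname{dist}(0,\partial\Phi(x^{t_*}))^2\big]\le\frac2{\eta T}\,\mathbf E\big[\Phi(x^0)-\Phi(x^T)\big]. \tag{4}$$

*Both of the following choices satisfy (3). For the complexity bounds, suppose that $\Delta=\Phi(x^0)-\inf\Phi$ is finite.*

1. *With $s=1$ and $\eta=1/(4n\sqrt{3G_0})$, the factor $2/(\eta T)$ equals $8n\sqrt{3G_0}/T$, and $O(n+nL_F\Delta/\epsilon)$ evaluations give $\mathbf E\|\mathcal G(x^{t_*})\|^2\le\epsilon$.*
2. *With $s=\lceil n^{2/3}\rceil$ and $\eta=1/\big(L_F+\sqrt{L_F^2+48G_0}\big)$, the same accuracy takes $O(n+n^{2/3}L_F\Delta/\epsilon)$ evaluations.*

These are the two cases of Zhang and Xiao's Theorem 1, with the batch size rounded up to an integer. Their bound is on $\mathcal G$, with $8/(\eta T)$ in place of $2/(\eta T)$. They treat $\Delta$ as a constant and, in the first case, absorb the initial $n$ evaluations into $O(nL_F/\epsilon)$.

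### 3.1. Outline of the Proof

For a sequence $a=(a_t)$ of random vectors, put

$$\|a\|_T=\Big(\sum_{t=0}^{T-1}\mathbf E\|a_t\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. It is finite for every sequence below, because each random variable takes finitely many values.

Let $J$ be a uniform index in $\{1,\dots,n\}$, independent of the run. We track the scaled step, the gradient error, and the lag of the $J$-th reference point:

$$u_t=\frac{x^t-x^{t+1}}\eta,\qquad e_t=v_t-F'(x^t),\qquad w_t=x^t-\alpha_J^t .$$

The first lemma bounds the error by the lag.

**Lemma 1.** *For every $t$,*
$$\mathbf E\|e_t\|^2\le\frac{K^2}s\,\mathbf E\|w_t\|^2. \tag{5}$$

The second bounds the lag by the steps.

**Lemma 2.** *For every $T$,*
$$\|w\|_T\le\frac{3n\eta}s\,\|u\|_T. \tag{6}$$

The third is deterministic. It relates the decrease in $\Phi$ to a subgradient at the new iterate.

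**Lemma 3.** *The vector $h_t=F'(x^{t+1})+u_t-v_t$ belongs to $\partial\Phi(x^{t+1})$, and*
$$\frac2\eta\big(\Phi(x^t)-\Phi(x^{t+1})\big)\ \ge\ 2\langle h_t,u_t\rangle-\eta L_F\|u_t\|^2 \tag{7}$$
$$=\ \|h_t\|^2+(1-\eta L_F)\|u_t\|^2-\|u_t-h_t\|^2. \tag{8}$$

An exact proximal point step on $\Phi$ would have $u_t\in\partial\Phi(x^{t+1})$. Under (3), Lemmas 1 and 2 show that C-SAGA achieves this up to a relative error over the whole run:

$$\|u-h\|_T\le\tfrac45\|u\|_T. \tag{9}$$

After summing and taking expectations, the last two terms of (8) therefore have a nonnegative total. Dropping them gives the theorem. Appendices A–D contain the details.

## 4. Linear Convergence of the Last Iterate

Suppose that $\Phi^*=\inf\Phi$ is finite and that, for some $\nu>0$,

$$\Phi(x)-\Phi^*\le\frac\nu2\|h\|^2\qquad\text{for all }x\text{ and all }h\in\partial\Phi(x). \tag{10}$$

The same proof, with weights in the norm, gives the following result.

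**Theorem 2.** *Under Assumption 1, (3) and (10), let $\rho=1+\min\{\eta/\nu,\ s/(12n)\}$. Then, for every $T\ge1$,*
$$\mathbf E[\Phi(x^T)-\Phi^*]\le\rho^{-T}\big(\Phi(x^0)-\Phi^*\big).$$

Thus $O((\nu/\eta+n/s)\log(1/\epsilon))$ iterations bring the expected gap below $\epsilon$. With $\kappa=\nu L_F$, the two parameter choices in Theorem 1 cost $O(n(\kappa+1)\log(1/\epsilon))$ and $O((n+\kappa n^{2/3})\log(1/\epsilon))$ evaluations.

Condition (10) covers both settings in Section 4 of Zhang and Xiao (2019).

- **Gradient-dominant functions.** When $r\equiv0$, condition (10) is the definition of gradient dominance.
- **Optimally strongly convex functions.** Suppose $F$ is convex and $\delta\triangleq\Phi(x)-\Phi^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$, where $x^*$ minimizes $\Phi$. For $h\in\partial\Phi(x)$ we have $\delta\le\langle h,x-x^*\rangle\le\|h\|\sqrt{2\delta/\mu}$. Hence (10) holds with $\nu=4/\mu$.

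For the initialization $\alpha_i^0=x^0$, this recovers the sample complexities of their Theorems 2 and 3, with the last iterate in place of a random subsequence. For ordinary SAGA under gradient dominance, a linear rate without restarts also appears in Li and Richtárik (2020).

# Appendices

## A. Proof of Lemma 1

Let $b=f'(g(x^t))$, so that $\|b\|\le\ell_f$ and

$$e_t=z_t^T\big(f'(y_t)-b\big)+\big(z_t-g'(x^t)\big)^Tb .$$

The matrix $z_t$ is a signed sum of three averages of Jacobians, so $\|z_t\|\le3\ell_g$. Hence

$$\|e_t\|\le3\ell_gL_f\,\|y_t-g(x^t)\|+\big\|(z_t-g'(x^t))^Tb\big\|. \tag{11}$$

Condition on $\mathcal S_0,\dots,\mathcal S_{t-1}$, which fixes $x^t$, $b$ and the reference points. The vectors $y_t-g(x^t)$ and $(z_t-g'(x^t))^Tb$ are then centered averages of $s$ independent copies of

$$g_J(x^t)-g_J(\alpha_J^t)\qquad\text{and}\qquad\big(g_J'(x^t)-g_J'(\alpha_J^t)\big)^Tb,$$

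respectively. The displayed vectors have norms at most $\ell_g\|w_t\|$ and $\ell_fL_g\|w_t\|$. Variance is at most the second moment, and averaging divides it by $s$. Removing the conditioning, we get

$$\mathbf E\|y_t-g(x^t)\|^2\le\frac{\ell_g^2}s\,\mathbf E\|w_t\|^2,\qquad \mathbf E\big\|(z_t-g'(x^t))^Tb\big\|^2\le\frac{\ell_f^2L_g^2}s\,\mathbf E\|w_t\|^2 .$$

The triangle inequality in $L^2$, applied to (11), gives (5). ∎

## B. Proof of Lemma 2

Step 4 of the algorithm says that

$$w_{t+1}=\mathbf 1\{J\notin\mathcal S_t\}\,w_t-\eta u_t .$$

Given $J$ and $\mathcal S_0,\dots,\mathcal S_{t-1}$, the vector $w_t$ is fixed, and the event $J\notin\mathcal S_t$ has probability $(1-1/n)^s\le e^{-s/n}$. The first term on the right therefore has mean square at most $e^{-s/n}\,\mathbf E\|w_t\|^2$.

Write $w^+=(w_{t+1})_{t\ge0}$. Using $w_0=0$ and then the triangle inequality,

$$\|w\|_T\le\|w^+\|_T\le e^{-s/(2n)}\|w\|_T+\eta\|u\|_T . \tag{12}$$

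Since $s\le n$, we have $e^{-s/(2n)}\le1-\frac s{2n}+\frac{s^2}{8n^2}\le1-\frac{3s}{8n}$. Rearranging (12) gives $\|w\|_T\le\frac{8n\eta}{3s}\|u\|_T$, which implies (6). ∎

## C. Proof of Lemma 3

The proximal step gives $u_t-v_t\in\partial r(x^{t+1})$, so $h_t\in\partial\Phi(x^{t+1})$. Since $x^t=x^{t+1}+\eta u_t$, convexity of $r$ and smoothness of $F$ yield

$$r(x^t)\ge r(x^{t+1})+\eta\langle u_t-v_t,u_t\rangle,$$

$$F(x^t)\ge F(x^{t+1})+\eta\langle F'(x^{t+1}),u_t\rangle-\frac{L_F\eta^2}2\|u_t\|^2 .$$

Their sum, multiplied by $2/\eta$, is (7). Expanding $\|u_t-h_t\|^2$ gives (8). ∎

## D. Proof of Theorem 1

We have $u_t-h_t=e_t+F'(x^t)-F'(x^{t+1})$. Lemmas 1 and 2, condition (3) and $L_F\le K$ give

$$\|u-h\|_T\le\|e\|_T+\eta L_F\|u\|_T\le\Big(\frac{3\eta Kn}{s^{3/2}}+\eta L_F\Big)\|u\|_T\le\Big(\frac35+\frac15\Big)\|u\|_T,$$

which is (9). Sum the inequality of Lemma 3 over $t<T$ and take expectations. Since $1-\eta L_F\ge\frac45$,

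$$\frac2\eta\,\mathbf E\big[\Phi(x^0)-\Phi(x^T)\big]\ge\|h\|_T^2+\Big(\frac45-\frac{16}{25}\Big)\|u\|_T^2\ge\sum_{t=1}^T\mathbf E\big[\operatorname{dist}(0,\partial\Phi(x^t))^2\big].$$

Dividing by $T$ and using (2) proves (4).

Both listed choices have $\eta\le\min\{1,s^{3/2}/n\}/\sqrt{48G_0}$, and $\sqrt{48G_0}\ge5K$, so they satisfy (3). They have $1/\eta=O(nL_F)$ and $1/\eta=O(L_F)$, respectively. Taking $T=1+\lfloor2\Delta/(\eta\epsilon)\rfloor$ in the cost $O(n+sT)$ gives the two complexities. ∎

**Remark.** Zhang and Xiao state their theorem for $t_*\in\{1,\dots,T\}$, which is the version proved above. Their appendix instead samples from $\{0,\dots,T-1\}$, and our lemmas give that version too.

For their step sizes, $\eta L_F$ and $\eta Kn/s^{3/2}$ are at most $1/\sqrt{48}<0.15$. Hence $\|e\|_T\le0.45\|u\|_T$ and $\|u-h\|_T\le0.6\|u\|_T$. Summing (7) and applying Cauchy–Schwarz gives

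$$\frac2\eta\,\mathbf E[\Phi(x^0)-\Phi(x^T)]\ge(2-1.2-0.15)\|u\|_T^2=0.65\|u\|_T^2 .$$

Nonexpansiveness gives $\|\mathcal G(x^t)\|\le\|u_t\|+\|e_t\|$. Their bound for this index range follows, with constant $2(1.45)^2/0.65<8$.

## E. Proof of Theorem 2

Use the weighted norm $\|a\|_{T,\rho}^2=\sum_{t<T}\rho^t\,\mathbf E\|a_t\|^2$. Shifting the index now costs a factor $\rho^{1/2}$, so the argument for (12) gives

$$\rho^{-1/2}\|w\|_{T,\rho}\le\|w^+\|_{T,\rho}\le\Big(1-\frac{3s}{8n}\Big)\|w\|_{T,\rho}+\eta\|u\|_{T,\rho}.$$

We have $\rho^{-1/2}\ge1-\frac{\rho-1}2\ge1-\frac s{24n}$ and $\frac38-\frac1{24}=\frac13$. Thus (6) holds in the weighted norm. Lemma 1 applies to each $t$ separately, so (9) holds in the weighted norm as well.

Let $\delta_t=\mathbf E[\Phi(x^t)-\Phi^*]$. Sum the inequality of Lemma 3 with weights $\rho^t$, drop the last two terms as in Appendix D, and apply (10):

$$\sum_{t<T}\rho^t(\delta_t-\delta_{t+1})\ge\frac\eta2\|h\|_{T,\rho}^2\ge\frac\eta\nu\sum_{t<T}\rho^t\delta_{t+1}\ge(\rho-1)\sum_{t<T}\rho^t\delta_{t+1}.$$

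Subtracting the right side from the left leaves

$$0\le\sum_{t<T}\big(\rho^t\delta_t-\rho^{t+1}\delta_{t+1}\big)=\delta_0-\rho^T\delta_T,$$

which is the claimed bound. ∎
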